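# Conjugate Gradient Methods for the Karcher Mean on the Hyperboloid: Sharp Dimension-Free Asymptotic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Karcher mean of points on the hyperboloid model minimizes a self-concordant function. Ji, Manton and Moore computed it with a damped conjugate gradient method, restarted every $n-1$ steps in dimension $n$, and reported super-linear convergence. This paper asks how fast the convergence really is, and how fast it can be. For data in a known ball of fixed radius $R$, put $\theta_R=1-\tanh(R)/R$. We prove that the smallest error a deterministic method can guarantee with $N$ exact gradient evaluations, uniformly in the dimension and the number of points, is $((\theta_R+o(1))/(2N))^N$ as $N\to\infty$. Adding a function value and one Hessian-vector product to each evaluation does not change this law. With geometrically growing restart periods, the damped method has error at most $(4\theta_R/N)^N$ after $N$ steps, for large $N$. With period $n-1$, it converges only linearly for generic sets of at least $n$ points and most starting points near the mean. Its worst-case asymptotic factor per step then lies between $\theta_R/(2n-2)$ and $8^{1/(n-1)}\theta_R/(2n-2)$.

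**Keywords:** Karcher mean; hyperbolic space; damped conjugate gradient method; super-linear convergence; oracle complexity.

## 1. INTRODUCTION

The center of mass of Karcher [1977] is the standard average of points on a Riemannian manifold. On hyperbolic space it is used in neural networks, see Lou et al. [2020], and its weighted form is a basic subroutine of the algorithms in Criscitiello and Kim [2025].

The mean is usually found by minimizing the mean squared distance. Steepest descent does so at a linear rate, see Afsari et al. [2013]. The Newton method converges quadratically, with guarantees based on self-concordance in Jiang et al. [2007] and Hirai et al. [2023], but each step uses the whole Hessian. The conjugate gradient method restarted every $n$ steps converges super-linearly in dimension $n$, see Cohen [1972] and Smith [1994]. That result says nothing until $n$ steps have been taken.

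Ji et al. [2008] proposed a conjugate gradient method with an explicit damped step-size. They tested it on the Karcher mean on the hyperboloid with $n=19$ and reported super-linear convergence. The usual explanations do not cover this observation. Their restart rule, which we read as $(k+1)\bmod(n-1)=0$, ends each cycle one step too early for the classical theory. Self-concordance is not enough either, since convex quadratics are self-concordant and in high dimension admit only linear rates, see Nesterov [2004]. We therefore ask whether the hyperboloid itself forces fast convergence, and at exactly what rate.

For data in a ball of radius $R$, the answer is governed by
$$\theta_R=1-\frac{\tanh R}{R}.$$
We prove three results, all in exact arithmetic.

1. With restart period $s\le n-1$, the worst-case asymptotic factor per step of the damped method lies between $\theta_R/(2s)$ and $8^{1/s}\theta_R/(2s)$. Thus the worst-case convergence is linear, but it improves as the period grows (Theorems 4 and 7).
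2. With growing periods, the same iteration has error at most $(4\theta_R/N)^N$ once the number of steps $N$ exceeds a threshold depending only on $R$ (Theorem 5).
3. For fixed $R$, the least error $E_N(R)$ that deterministic methods can guarantee in all dimensions with $N$ gradients satisfies $N E_N(R)^{1/N}\to\theta_R/2$ (Theorem 9).

The mechanism is that the Hessian is a multiple of the identity minus a positive semidefinite operator of trace less than one. This form is familiar for the barycenters in Besson et al. [1995] and Cantarella and Schumacher [2020], and it is exploited for the Euclidean median in Cohen et al. [2016]. For linear systems of this form, bounds $(C/j)^j$ on $j$ conjugate gradient steps go back to Winther [1980], with $C$ depending on the conditioning. We remove that dependence, find the best base $C$, and show that it can be attained for the nonlinear problem.

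The lower bounds on hyperbolic space in Criscitiello and Boumal [2022], Criscitiello [2026] and Han [2026] concern much larger classes of convex functions and do not give exact constants. For the Karcher mean, we know of no earlier determination of how the number of gradients depends on the accuracy.

Section 2 collects properties of the cost function. Section 3 analyzes the damped method, and Section 4 gives a method that attains the optimal constant. Section 5 proves the lower bounds with an extremal example.

## 2. THE KARCHER COST ON THE HYPERBOLOID MODEL

### 2.1 Notation and basic estimates

For $x,y\in\mathbb R^{n+1}$, $n\ge2$, let $[x,y]=x_{n+1}y_{n+1}-\sum_{i\le n}x_iy_i$. We call $(x_1,\dots,x_n)$ the spatial part of $x$. The hyperboloid $I_n=\{p:[p,p]=1,\ p_{n+1}>0\}$ has metric $\langle X,Y\rangle=-[X,Y]$ and distance given by $\cosh d(p,q)=[p,q]$. We write $uu^T$ for the operator $X\mapsto\langle u,X\rangle u$, and $\|g\|_{A^{-1}}=\langle g,A^{-1}g\rangle^{1/2}$.

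The Karcher mean $p^*$ of $q_1,\dots,q_m\in I_n$ is the unique minimizer of
$$f(p)=\frac1{2m}\sum_{i=1}^m d^2(p,q_i).\tag{1}$$
Write $q_i=\mathrm{Exp}_p(r_iu_i)$ with $r_i\ge0$ and $\|u_i\|=1$, and let $a(r)=r\coth r$. The negative gradient and the Hessian operator of $f$ are
$$G(p)=\frac1m\sum_i r_iu_i,\qquad A_p=\frac1m\sum_i\big(a(r_i)\,\mathrm{Id}-(a(r_i)-1)u_iu_i^T\big).\tag{2}$$
Setting $S_p=\frac1m\sum_ia(r_i)$, we obtain
$$A_p=S_p(\mathrm{Id}-K_p),\qquad K_p\succeq0,\qquad \operatorname{tr}K_p=1-1/S_p.\tag{3}$$

**Assumption 1.** The data lie in the closed ball of radius $R>0$ about $o=(0,\dots,0,1)$.

Let $\delta(p)=\sqrt{2(f(p)-f(p^*))}$, let $\Omega$ be the convex set $\{\delta\le R\}$, and put $\kappa=3R+1$. Except in Lemma 3, constants in $O(\cdot)$ depend only on $R$ and on the scale $c$ introduced below. In particular, they do not depend on $n$ or $m$.

**Proposition 1.** Under Assumption 1 the following hold.

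(a) $\operatorname{tr}K_{p^*}\le\theta_R$.

(b) The set $\Omega$ contains $o$, and on $\Omega$,
$$\mathrm{Id}\preceq A_p\preceq\kappa\,\mathrm{Id},\qquad d(p,p^*)\le\delta(p)\le\|G(p)\|\le\kappa\, d(p,p^*).\tag{4}$$

(c) On $\Omega$, the covariant derivatives of $S_p$ and $A_p$ are $O(1)$, and
$$\delta(p)=\|G(p)\|_{A_p^{-1}}+O(\delta(p)^2).\tag{5}$$

(d) For $c\ge1$, the restriction $\varphi$ of $cf$ to any geodesic satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$.

*Proof.* (a) The function $a(\sqrt x)=1+\sum_{l\ge1}2x/(x+\pi^2l^2)$ is increasing and concave. At $p^*$, the mean of $r_i^2$ is $2f(p^*)\le2f(o)\le R^2$. Jensen's inequality gives $S_{p^*}\le a(R)$.

(b) By (2), $A_p\succeq\mathrm{Id}$ everywhere, which gives $d(p,p^*)\le\delta(p)\le\|G(p)\|$. Since $\delta(o)\le R$, we have $r_i\le3R$ on $\Omega$. Hence $S_p\le\kappa$ there, and the upper bounds follow.

(c) Each summand of $A_p$ is $a(r)\mathrm{Id}-r^{-2}(a(r)-1)zz^T$ with $z=\mathrm{Exp}_p^{-1}q_i$. The coefficients are smooth functions of $\|z\|^2$, and the covariant derivative of $z$ is minus that summand. This bounds the derivatives. Taking instead $z=\mathrm{Exp}_p^{-1}p^*$, we get $G(p)=A_pz+O(\|z\|^2)$ and $\delta(p)^2=\langle z,A_pz\rangle+O(\|z\|^3)$, which imply (5).

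(d) Along a unit speed geodesic, let $h=r^2/2$, where $r$ is the distance to one data point. From $\ddot r=(1-\dot r^2)\coth r$ and $a'=r-(a-1)\coth r$ we find
$$h''=\dot r^2+a(r)(1-\dot r^2),\qquad h'''=\dot r(1-\dot r^2)(3a'(r)-2r).$$
Since $0\le a'(r)\le r\le a(r)$, we have $|h'''|\le2h''$. Average over the data and use $h''\ge1$. ∎

### 2.2 Polynomials of operators with small trace

**Proposition 2.** Let $K\succeq0$ have trace at most $\theta$, let $z$ be a vector and let $j\ge1$. There is a monic polynomial $\chi$ of degree $j$, whose roots lie in $[0,\|K\|]$ and have sum at most $\theta$, such that
$$\|\chi(K)z\|\le\Big(\frac{\theta}{2j}\Big)^j\|z\|.$$

*Proof.* If $z,Kz,\dots,K^jz$ are dependent, take the minimal polynomial of $z$ times a power of $x$. Otherwise orthonormalize them to get $v_1,\dots,v_{j+1}$. In this basis the compression $T$ of $K$ is tridiagonal, with off-diagonal entries $b_1,\dots,b_j>0$.

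Let $\chi$ be the characteristic polynomial of the leading $j\times j$ block. Its roots are as stated, and the Lanczos recurrence gives
$$\chi(K)v_1=b_1\cdots b_j\,v_{j+1}.\tag{6}$$
Testing $T\succeq0$ on $(1,-1,1,\dots)$ gives $2\sum_l b_l\le\operatorname{tr}T\le\theta$. The inequality of arithmetic and geometric means completes the proof. ∎

We next normalize at $x=1$. An eigenvalue near 1 makes $\mathrm{Id}-K$ ill conditioned, but it leaves little trace for the other eigenvalues, and the second effect compensates for the first.

**Proposition 3.** If in addition $0<\theta<1$, there is a polynomial $P$ of degree at most $j$ with $P(1)=1$ and
$$\|P(K)z\|\le8\Big(\frac{\theta}{2j}\Big)^j\|z\|.$$

*Proof.* For $j=1$ take $P(x)=(2x-\theta)/(2-\theta)$. Now let $j\ge2$, $\|z\|=1$ and $\mu=\|K\|$. If $\mu\le\theta/2$, take $P=\chi/\chi(1)$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we have $\chi(1)\ge1/4$, which suffices.

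Otherwise $\theta'=\theta-\mu<\theta/2$. The vector $(K-\mu)z$ has norm at most $\mu$ and is orthogonal to a top eigenvector. On the complement of that eigenvector, $K$ has trace at most $\theta'$. Apply Proposition 2 there with degree $j-1$, and put
$$P(x)=\frac{(x-\mu)\chi(x)}{(1-\mu)\chi(1)}.$$
If $\theta'=0$, then $P(K)z=0$. If not, use $\chi(1)\ge1-\theta'\ge\mu/\theta$ and $1-\mu\ge\theta'/\theta$ to obtain
$$\|P(K)z\|\le\frac{\theta^2(\theta')^{j-2}}{(2j-2)^{j-1}}\le j\,2^{3-j}\Big(\frac j{j-1}\Big)^{j-1}\Big(\frac\theta{2j}\Big)^j.$$
The coefficient is 8 for $j=2$, is $27/4$ for $j=3$, and is at most $2e$ for $j\ge4$. ∎

Let $A=A_{p^*}$. After $j$ steps, the linear conjugate gradient method for $Aw=g$ has the residual $P(K_{p^*})g$ of least $A^{-1}$-norm among polynomials with $\deg P\le j$ and $P(1)=1$. Let $\rho_j$ be the largest ratio of this norm to $\|g\|_{A^{-1}}$. Then
$$\rho_j\le8\Big(\frac{\theta_R}{2j}\Big)^j,\qquad \rho_j=0\ \text{ for } j\ge\min(m,n).\tag{7}$$
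The first claim is Proposition 3 with $z=A^{-1/2}g$. For the second, $\sum_i r_iu_i=0$ at $p^*$. Hence $K_{p^*}$ has rank at most $m-1$, and so has at most $\min(m,n)$ distinct eigenvalues.

## 3. DAMPED CONJUGATE GRADIENT METHOD

We state the method of Ji et al. [2008] for the cost $cf$, $c\ge1$, with arbitrary cycle lengths $s_0,s_1,\dots$. Their algorithm for the Karcher mean has $c=m$ and $s_i=n-1$.

**Algorithm 1: Damped Conjugate Gradient Algorithm**

**step 0:** Choose $p_0\in I_n$ and set $H_0=G_0=G(p_0)$.

**step k:** If $G_k=0$, stop and let all later iterates equal $p_k$. Otherwise compute
$$\lambda_k=\frac{\sqrt c\,\langle G_k,H_k\rangle}{\langle H_k,A_{p_k}H_k\rangle^{1/2}},\qquad t_k=\frac{\langle G_k,H_k\rangle}{(1+\lambda_k)\langle H_k,A_{p_k}H_k\rangle},$$
$$p_{k+1}=\mathrm{Exp}_{p_k}t_kH_k,\qquad G_{k+1}=G(p_{k+1}),\qquad H_{k+1}=G_{k+1}+\frac{\|G_{k+1}\|^2}{\langle G_k,H_k\rangle}\tau H_k,$$
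where $\tau$ is parallel transport along the step. If $k+1=s_0+\dots+s_i$ for some $i$, reset $H_{k+1}=G_{k+1}$.

Theorems 4 and 5 rest on three lemmas. The first is a quantitative form of descent properties stated without proof in Ji et al. [2008].

**Lemma 1.** Let Assumption 1 hold and let $p_0\in\Omega$. Then Algorithm 1 is well defined and $\delta(p_k)$ is nonincreasing. The first step of each cycle multiplies $\delta$ by at most a constant $\zeta(R,c)<1$.

*Proof.* Suppose $\langle G_k,H_k\rangle>0$. Put $\varphi(t)=cf(\mathrm{Exp}_{p_k}tH_k)$ and $\sigma=\varphi''(0)^{1/2}$, so that $\varphi'(0)=-\lambda_k\sigma$ and $\sigma t_k=\lambda_k/(1+\lambda_k)$. Proposition 1(d) gives $\varphi''(t)\le\sigma^2/(1-\sigma t)^2$ on $[0,t_k]$. Integration yields
$$\varphi'(t_k)\le0,\qquad\varphi(t_k)\le\varphi(0)-\lambda_k+\ln(1+\lambda_k).$$
The first inequality gives $\langle G_{k+1},H_{k+1}\rangle\ge\|G_{k+1}\|^2$, which continues the induction. The second gives descent. When $H_k=G_k$, (4) shows that $c\,\delta(p_k)^2/\kappa\le\lambda_k^2\le c\kappa^2R^2$. The last claim follows from $\lambda-\ln(1+\lambda)\ge\lambda^2/(2+2\lambda)$. ∎

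The next lemma compares a cycle with the linear method, as in Cohen [1972], with a constant independent of the dimension.

**Lemma 2.** Under Assumption 1 there is $C=C(R,c)\ge1$ such that, if a cycle starts at $p_0\in\Omega$ and has length at least $j\ge1$, then
$$\delta(p_j)\le\rho_j\,\delta(p_0)+C^j\delta(p_0)^2.\tag{8}$$

*Proof.* Write $\delta_0=\delta(p_0)$ and assume $p_j\ne p^*$. Identify tangent spaces by parallel transport along the broken geodesic $p^*,p_0,\dots,p_j$. This path lies in $\Omega$ and has length at most $(2j+1)\delta_0$. Every Hessian along it is therefore $A+O(j\delta_0)$. Also $\|G_i\|$ and $\lambda_i$ are $O(\delta_0)$. With $e_i=H_i/\|H_i\|$, and disregarding a reset at step $j$, we get
$$G_{i+1}=G_i-\frac{\langle G_i,e_i\rangle}{\langle e_i,Ae_i\rangle}Ae_i+O(j\delta_0^2),\qquad H_{i+1}=G_{i+1}+\frac{\|G_{i+1}\|^2}{\langle G_i,e_i\rangle}e_i.\tag{9}$$

Without the error term, (9) is the linear conjugate gradient method started at $G_0$. Denote its vectors by $\bar G_i,\bar H_i,\bar e_i$. They satisfy $\langle\bar G_i,\bar H_i\rangle=\|\bar G_i\|^2$ and $\langle\bar H_i,A\bar H_i\rangle\le\langle\bar G_i,A\bar G_i\rangle$. Hence
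$$\|\bar H_i\|\ge\|\bar G_i\|,\qquad\langle\bar G_i,\bar e_i\rangle\ge\|\bar G_i\|/\sqrt\kappa.$$
Let $\varepsilon_i=\|G_i-\bar G_i\|+\|\bar G_i\|\,\|e_i-\bar e_i\|$, omitting the second term if $\bar G_i=0$. Then $\varepsilon_0=0$. Suppose that $i<j$ and
$$\varepsilon_i<\|\bar G_i\|/(2\sqrt\kappa).\tag{10}$$

The first formula in (9) gives $\|G_{i+1}-\bar G_{i+1}\|=O(\varepsilon_i+j\delta_0^2)$. In the second, the barred and unbarred denominators differ by at most $\varepsilon_i$, and both are at least $\|\bar G_i\|/(2\sqrt\kappa)$. By (4) and descent, $\|G_{i+1}\|$ and $\|\bar G_{i+1}\|$ are $O(\|\bar G_i\|)$. Therefore $\|H_{i+1}-\bar H_{i+1}\|=O(\varepsilon_i+j\delta_0^2)$. Since $\|\bar G_{i+1}\|\,\|e_{i+1}-\bar e_{i+1}\|\le2\|H_{i+1}-\bar H_{i+1}\|$, we conclude that $\varepsilon_{i+1}=O(\varepsilon_i+j\delta_0^2)$.

Thus $\varepsilon_i\le C_1^j\delta_0^2$ up to and including the first index at which (10) fails. If it fails at some $i<j$, then
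$$\delta(p_j)\le\delta(p_i)\le\|G_i\|\le(1+2\sqrt\kappa)\varepsilon_i,$$
and (8) holds. Otherwise $\|G_j-\bar G_j\|\le C_1^j\delta_0^2$. Then (8) follows from $\|\bar G_j\|_{A^{-1}}\le\rho_j\|G_0\|_{A^{-1}}$, because (5) gives $\delta(p_i)=\|G_i\|_{A^{-1}}+O(j\delta_0^2)$. ∎

Define the asymptotic factor per step by
$$\varrho=\limsup_{k\to\infty}d(p_k,p^*)^{1/k}.$$
Super-linear convergence, per step or per cycle of fixed length, requires $\varrho=0$. The next lemma shows that the two-cycle of Forsythe [1968] for quadratics persists for $f$. Let $g(p)$ be the parallel transport of $G(p)$ along the geodesic to $p^*$. Its derivative at $p^*$ is $-A$, so $g$ is a local coordinate system.

**Lemma 3.** Let every cycle have length $s=n-1$, and let $A$ have $n$ distinct eigenvalues. Let $U$ be the set of vectors with no zero coordinate in an eigenbasis of $A$, and let $\Psi(g)$ be the residual after $s$ linear conjugate gradient steps from $g$. Then $\Psi(\Psi(g))=\nu(g)g$ on $U$, where $\nu$ is continuous, nonzero and constant on lines through the origin. Moreover,
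$$\varrho=|\nu(g(p_0))|^{1/(2s)}+o(1)\quad\text{as }p_0\to p^*,$$
uniformly while $g(p_0)/\|g(p_0)\|$ stays in a compact subset of $U$.

*Proof.* Let $\mu_1,\dots,\mu_n$ be the eigenvalues. For $g\in U$ the vectors $g,Ag,\dots,A^sg$ are independent. Hence no residual up to $\Psi(g)$ vanishes, and $\Psi$ is smooth and homogeneous on $U$. Since $\Psi(g)$ is orthogonal to $g,\dots,A^{n-2}g$, solving a Vandermonde system gives
$$\Psi(g)_i\,g_i=\frac{\alpha}{\prod_{l\ne i}(\mu_i-\mu_l)},\qquad\alpha\ne0.$$
So $\Psi(g)\in U$, and using this formula twice proves the first claim.

For directions in a compact subset of $U$, the linear residuals are bounded below by a fixed multiple of $\|g\|$. Hence (10) holds throughout a cycle that starts close enough to $p^*$. Transport around a polygon of length $O(\|g\|)$ is $\mathrm{Id}+O(\|g\|)$. By the proof of Lemma 2, one cycle therefore acts as $g\mapsto\Psi(g)+O(\|g\|^2)$, and two cycles act as $g\mapsto\nu(g)g+O(\|g\|^2)$.

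Use this on a slightly larger compact set of directions. Each pair of cycles turns the line through $g$ by $O(\|g\|)$. By Lemma 1 these angles sum to $O(\delta(p_0))$. So the line never leaves the larger set, and it converges to a line $\ell$ within $O(\delta(p_0))$ of the initial one. The contraction of $\|g\|$ over two cycles tends to $|\nu(\ell)|$. Now use (4) and the monotonicity of $\delta$. ∎

**Theorem 4.** Run Algorithm 1 with any $c\ge1$ and constant cycle length $s$.

(a) Under Assumption 1, $\varrho\le8^{1/s}\theta_R/(2s)$ for every $p_0\in I_n$.

(b) If $s\ge\min(m,n)$, then $\varrho=0$ for every $p_0$.

(c) If $s=n-1$ and $m\ge n$, then for all data outside a closed null subset of $I_n^m$, the starting points with $\varrho>0$ have density one at $p^*$.

*Proof.* Enlarging $R$ so that $p_0\in\Omega$ changes $C$ and $\zeta$ but not $\rho_s$. Lemmas 1 and 2 give $\varrho\le\rho_s^{1/s}$, and (7) gives (a) and (b).

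Compact subsets of $U$ exhaust almost all directions. By Lemma 3, the conclusion of (c) thus holds whenever $A$ has distinct eigenvalues. By the implicit function theorem, the discriminant of $A$ is a real analytic function of the data. It remains to show that it is not identically zero.

Let $z_1,\dots,z_n$ be the vertices of a centered regular simplex in a hyperplane of $T_oI_n$. Let $B$ be positive definite on that hyperplane, with distinct eigenvalues. Put $q_i=\mathrm{Exp}_o(\varepsilon Bz_i)$ for $i\le n$, and $q_i=o$ for $i>n$. Then $p^*=o$. As $\varepsilon\to0$, the operator $\varepsilon^{-2}K_o$ tends to a positive multiple of $B^2\oplus0$, whose eigenvalues are distinct. ∎

**Theorem 5.** Let Assumption 1 hold, and run Algorithm 1 with $c=1$, $p_0=o$ and $s_i=\lceil(3/2)^i\rceil$. There is $N_0(R)$, independent of $n$, $m$ and the data, such that
$$d(p_N,p^*)\le\Big(\frac{4\theta_R}{N}\Big)^N\qquad\text{for all }N\ge N_0(R).$$

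*Proof.* Put $\psi(j)=j\ln(2j/\theta_R)$ and $\psi(0)=0$. Let $L_i$ be the value of $-\ln\delta$ at the start of cycle $i$. We may take it to be finite, and $L_i\to\infty$ uniformly by Lemma 1. If $L_i$ is large and $\psi(j)\le0.9L_i$, then $j\ln C\le0.1L_i$. By (7) and (8), the first $j\le s_i$ steps of the cycle then increase $-\ln\delta$ by at least $\psi(j)-\ln9$.

Call cycle $i$ good if $\psi(s_i)\le0.9L_i$. Take $i$ large, so that $\psi(s_{i+1})\le1.6\,\psi(s_i)$. If the cycle is not good, use the largest $j$ with $\psi(j)\le0.9L_i$. Since $\psi(j+1)/\psi(j)\to1$, this gives $L_{i+1}\ge1.8L_i$. If the cycle is good, then $L_{i+1}\ge2\psi(s_i)$, and the next cycle is good too. Hence all cycles are good from an index that depends only on $R$.

Write $N=N'+j$ with $N'=s_0+\dots+s_{I-1}$ and $0\le j<s_I$. Then $I=O(\ln N)$ and
$$-\ln\delta(p_N)\ge\sum_{i<I}\psi(s_i)+\psi(j)-O(I).$$
Gibbs' inequality states that $\sum x_l\ln(x_l/N)\ge\sum x_l\ln\pi_l$ for nonnegative $x_l$ with sum $N$ and positive $\pi_l$ with sum at most 1. Give $j$ the weight $4/31$ and $s_{I-1-l}$ the weight $(9/31)(2/3)^l$. Since $\sum_l l\,s_{I-1-l}=2N'+O(I^2)$, we obtain
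$$-\ln\delta(p_N)\ge N\ln\frac{2N}{\theta_R}+N\ln\frac4{31}-O(\ln^2N).$$
The theorem follows from (4) and $31/8<4$. ∎

## 4. AUGMENTED CONJUGATE GRADIENT METHOD

A restart discards the subspace already explored, so the estimate for each cycle involves the full trace $\theta_R$. If the subspace is kept, the cycles share this trace. Keeping it is the idea of the augmented methods for successive linear systems, see Erhel and Guyomarc'h [2000].

In this section $A$ denotes a general positive definite operator. For a subspace $V$ and a vector $g$, the Galerkin solution is the $w\in V$ whose residual $g-Aw$ is orthogonal to $V$. It minimizes $\|g-Aw\|_{A^{-1}}$ over $V$. A *round* of length $s$ for $g$ repeats the following $s$ times, or until the residual vanishes: adjoin the normalized residual to the orthonormal basis $v_1,v_2,\dots$ of $V$, and update $w$. Each new basis vector requires one product with $A$.

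In the next algorithm, tangent spaces are identified by parallel transport along the steps taken.

**Algorithm 2: Augmented Conjugate Gradient Algorithm with Budget $N$**

**step 0:** Set $s=\lceil\sqrt N\rceil$ and $\eta=N^{-3s}$. Starting at $o$, iterate $p\leftarrow\mathrm{Exp}_p(G(p)/\kappa)$ until $\|G(p)\|\le\eta$. Call this point $y$, and let $N_1$ be the number of gradients used. Set $V=\{0\}$ and $J=\lfloor(N-N_1)/(s+1)\rfloor$.

**step i** ($i=1,\dots,J$)**:** Evaluate $g=G(p)$. Starting from the current $V$, run a round of length $s$ for $g$, with the products
$$\tilde Av_j=z_j+\sum_{l<j}\big(\langle z_l,v_j\rangle-\langle z_j,v_l\rangle\big)v_l,\qquad z_j=\frac{G(y)-G(\mathrm{Exp}_y\eta v_j)}{\eta}.\tag{11}$$
Here the last gradient is transported back to $y$. Then replace $p$ by $\mathrm{Exp}_pw$.

The sum in (11) makes the finite differences consistent with a symmetric operator. Below, a power with exponent zero is read as 1.

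**Lemma 4.** Starting from $V=\{0\}$, run $J$ rounds of length $s\ge2$ with arbitrary right-hand sides and the operator $A=\mathrm{Id}-K$. Suppose that $0\preceq K\preceq\theta\,\mathrm{Id}$ with $\theta<1$, and that the compression $K_V$ of $K$ to the final subspace has trace at most $\theta$. Then there are numbers $\theta_i\ge0$ and integers $0\le k_i<s$ with
$$\sum_i\theta_i\le\theta,\qquad\sum_ik_i\ge J(s-2),$$
such that round $i$ ends with
$$\|g-Aw\|_{A^{-1}}\le(1-\theta)^{-3/2}\Big(\frac{\theta_i}{2k_i}\Big)^{k_i}\|g\|_{A^{-1}}.\tag{12}$$

*Proof.* Orthonormalize $v_1,v_2,\dots$ in the inner product $\langle\cdot,A\,\cdot\rangle$ to get $h_1,h_2,\dots$. Let $\ell_j$ be the orthogonal projection of $Ah_j$ on the final $V$, and put $\alpha_j=\langle\ell_j,v_j\rangle$. Then $\mathrm{Id}-K_V=\sum_j\ell_j\ell_j^T$ is a Cholesky factorization, so
$$\alpha_j^2\le1,\qquad\prod_j\alpha_j^2=\det(\mathrm{Id}-K_V)\ge1-\theta.\tag{13}$$
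Also $\langle h_j,v_j\rangle=1/\alpha_j$. Adjoining $v_j$ therefore changes the residual $r=\|r\|v_j$ to
$$r'=r-\langle r,h_j\rangle Ah_j=\|r\|(v_j-Ah_j/\alpha_j).$$
If $j$ is not the last index of its round, then $r'=\|r'\|v_{j+1}$. In that case $\ell_j=\alpha_j(v_j-\beta_jv_{j+1})$, where $\beta_j=\|r'\|/\|r\|$.

On $V$, define
$$T=\mathrm{Id}-\sum_{j\text{ not last}}\ell_j\ell_j^T=K_V+\sum_{j\text{ last}}\ell_j\ell_j^T.$$
The first expression shows that $T\preceq\mathrm{Id}$ and that $T$ is block diagonal. It has one tridiagonal block $T_i$ for each round, with off-diagonal entries $\alpha_j^2\beta_j$. The second shows that $T\succeq0$ and that $T-K_V$ has rank at most $J$.

Mark the $J$ largest eigenvalues of $T$, or all of them if there are fewer. By Weyl's inequalities, the unmarked ones have sum at most $\theta$. Let $T_i$ have $J_i$ marked eigenvalues, let $\theta_i$ be the sum of its other eigenvalues, and put $k_i=\max(s-1-J_i,0)$. Both sums in the statement are then as claimed.

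A round that stops early has zero residual. For a full round, let $v$ and $v'$ be its first and last basis vectors. Every monic polynomial $P$ of degree $s-1$ satisfies
$$\langle P(T_i)v,v'\rangle=\prod\alpha_j^2\beta_j,$$
where the product runs over the first $s-1$ indices of the round. If $k_i=0$, taking $P=x^{s-1}$ bounds this product by 1. Otherwise, apply to $v$ the factors $T_i-\mu$ for the marked eigenvalues $\mu$ of $T_i$. The result has norm at most 1 and lies in an invariant subspace on which $T_i$ has trace $\theta_i$. Proposition 2 with degree $k_i$ then bounds the product by $(\theta_i/2k_i)^{k_i}$.

By (13), the first $s-1$ updates multiply the residual norm by at most $(1-\theta)^{-1}(\theta_i/2k_i)^{k_i}$. The initial Galerkin solve and the last update do not increase the $A^{-1}$-norm. Since $\|r\|\le\|r\|_{A^{-1}}\le(1-\theta)^{-1/2}\|r\|$, (12) follows. ∎

**Theorem 6.** Let Assumption 1 hold. For large $N$, Algorithm 2 uses at most $N$ gradients, and its final point satisfies
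$$d(p,p^*)\le\Big(\frac{\theta_R+o(1)}{2N}\Big)^N.$$
The threshold for $N$ and the term $o(1)$ are uniform in $n$, $m$ and the data.

*Proof.* By (4), $f$ decreases along each gradient step of step 0. The step thus stays in $\Omega$ and multiplies $\delta^2$ by at most $1-1/\kappa$. Hence $N_1=O(\sqrt N\ln N)$. The total number of gradients is at most $N_1+J(s+1)\le N$, and $J\le\sqrt N$.

By Proposition 1(c), $z_j=A_yv_j+O(\eta)$. Extend (11) to a symmetric operator $\tilde A$ whose compression to the orthogonal complement of the final $V$ equals that of $A_y$. Estimating the Frobenius norm gives $\varepsilon:=\|\tilde A-A_y\|=O(N\eta)$. The same estimate holds at each intermediate stage, so all the Galerkin systems are positive definite.

Write $\tilde A=(S_y+\varepsilon)(\mathrm{Id}-\tilde K)$. Then $0\preceq\tilde K\preceq K_y+2\varepsilon\,\mathrm{Id}$. Scaling the operator does not change residuals, so Lemma 4 applies with
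$$\theta=\operatorname{tr}K_y+2N\varepsilon\le\theta_R+o(1).$$

After a round, the new negative gradient is $g-\hat Aw$, where $\hat A$ is the average Hessian along the step. For large $N$ we have $\tilde A\succeq\frac12\mathrm{Id}$, so $\|w\|\le\sqrt2\,\|g\|_{\tilde A^{-1}}$. As long as $\|g\|_{\tilde A^{-1}}\le2\eta$, the path from $y$ has length $O(J\eta)$, and hence $\hat A=\tilde A+O(N\eta)$. Each round then multiplies $\|g\|_{\tilde A^{-1}}$ by at most $1+O(N\eta)$. This norm starts at no more than $\sqrt2\,\eta$, so by induction it never exceeds $2\eta$.

By (12), round $i$ in fact multiplies this norm by at most
$$O(1)\Big(\frac{\theta_i}{2k_i}\Big)^{k_i}+O(N\eta)\le C_2\Big(\frac{\theta_i+1/N}{2k_i}\Big)^{k_i},$$
because the last power is at least $N^{-2s}\ge N\eta$. Put $k=\sum_ik_i$, so that $0\le N-k=O(\sqrt N\ln N)$. By the weighted inequality of arithmetic and geometric means, the product of these factors is at most
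$$C_2^J\Big(\frac{\theta+J/N}{2k}\Big)^k.$$
Since $J=o(N)$ and $(N-k)\ln N=o(N)$, the claim follows from (4). ∎

## 5. EXTREMAL EXAMPLE

Both lower bounds come from one configuration. It realizes with data points the tridiagonal chain used for Euclidean lower bounds by Nemirovsky and Yudin [1983] and Nesterov [2004]. For orthonormal vectors $e_1,e_2,\dots$ in $T_oI_n$, let
$$w_j=\frac{e_j+e_{j+1}}{\sqrt2},\qquad q_j^\pm=\mathrm{Exp}_o(\pm Rw_j).\tag{14}$$

**Theorem 7.** Run Algorithm 1 with any $c\ge1$ and constant cycle length $s\le n-1$. The supremum of $\varrho$, over all starting points and all data satisfying Assumption 1, obeys
$$\frac{\theta_R}{2s}\le\sup\varrho\le8^{1/s}\,\frac{\theta_R}{2s}.$$

*Proof.* The upper bound is Theorem 4. For the lower bound we may assume $n=s+1$, since the iteration stays in any totally geodesic subspace containing the data and $p_0$. Take the data $q_j^\pm$ for $1\le j\le s$. Then $p^*=o$ and
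$$K_o=\frac{\theta_R}{s}\sum_{j=1}^sw_jw_j^T.$$
This matrix is tridiagonal with off-diagonal entries $\theta_R/(2s)$. So its eigenvalues are distinct and $e_1\in U$. By (6),
$$\Psi(e_1)=\frac{\chi(K_o)e_1}{\chi(1)}=\frac{(\theta_R/2s)^s}{\chi(1)}\,e_n,\qquad 0<\chi(1)\le1.$$
By symmetry, the same holds with $e_1$ and $e_n$ exchanged. Hence $\nu(e_1)\ge(\theta_R/2s)^{2s}$. Apply Lemma 3 with $g(p_0)$ a small multiple of $e_1$. ∎

For the experiment in Ji et al. [2008], where $n=19$, the worst asymptotic factor over all data and all radii thus lies between $1/36$ and $1/32$. A linear rate this fast is hard to distinguish numerically from a super-linear one. With at most 18 data points, the convergence is indeed super-linear, by Theorem 4(b).

We now turn to arbitrary methods.

**Definition 8.** A deterministic method is given $n$, $R$ and $N$, makes at most $N$ adaptive queries, and returns a point of $I_n$. Its error is the supremum, over data satisfying Assumption 1, of the distance from that point to $p^*$. Let $E_N(R)$ be the supremum over $n$ of the infimum of this error over methods, when a query at $p$ returns $G(p)$. Define $E_N^+(R)$ in the same way, when a query $(p,X)$ with $X\in T_pI_n$ returns $f(p)$, $G(p)$ and $A_pX$.

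**Lemma 5.** Take the $2N+1$ data points $q_0=\mathrm{Exp}_o(Re_1)$ and $q_j^\pm$, $1\le j\le N$. For fixed $R$ and $N\to\infty$, the spatial part $\xi$ of their mean satisfies
$$\xi\cdot e_{N+1}\ge\Big(\frac{\theta_R-o(1)}{2N}\Big)^N.$$

*Proof.* Define $\phi$ by $\phi(\cosh r)=r^2/2$. Then $\phi'(\cosh r)=r/\sinh r$ and $\phi''(\cosh r)=-(a(r)-1)/\sinh^2r$. With $x=[p,q]$, a data point $q$ contributes to $mf(p)$, $mG(p)$ and $mA_pX$ the respective terms
$$\phi(x),\qquad\phi'(x)(q-xp),\qquad x\phi'(x)X-\phi''(x)[X,q](q-xp).\tag{15}$$
The equation $G(p^*)=0$ therefore reads $\sum_q\phi'([p^*,q])\,q=\Lambda p^*$, where $\Lambda=mS_{p^*}$. Take spatial parts, and apply the mean value theorem to $\phi'$ for each pair $q_j^\pm$. This gives
$$\Lambda\xi=b_0e_1+B\xi,\qquad B=\sum_{j=1}^Nb_j(e_j+e_{j+1})(e_j+e_{j+1})^T.$$
Here $b_0=\phi'([p^*,q_0])\sinh R$, and $b_j=-\phi''(x_j)\sinh^2R$ for some $x_j$ between $[p^*,q_j^+]$ and $[p^*,q_j^-]$.

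By (4), $d(o,p^*)\le\|G(o)\|=R/(2N+1)$. Hence $b_0\to R$, $\Lambda/(2N)\to a(R)$, and $b_j\to a(R)-1$ uniformly for $j\ge1$. The matrix $B$ has nonnegative entries in the basis $e_j$, and $\|B\|\le4\max_{j\ge1}b_j<\Lambda$ for large $N$. Keeping one term of the series $\xi=b_0\sum_{l\ge0}\Lambda^{-l-1}B^le_1$ gives
$$\xi\cdot e_{N+1}\ge b_0b_1\cdots b_N/\Lambda^{N+1}.$$
Since $(a(R)-1)/a(R)=\theta_R$, the lemma follows. ∎

**Theorem 9.** For every fixed $R>0$,
$$\lim_{N\to\infty}N\,E_N(R)^{1/N}=\lim_{N\to\infty}N\,E_N^+(R)^{1/N}=\frac12\Big(1-\frac{\tanh R}{R}\Big).$$
In particular, as $\varepsilon\to0$, the number of queries that deterministic methods need to guarantee error $\varepsilon$ in all dimensions is $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.

*Proof.* Clearly $E_N^+\le E_N$, and Theorem 6 gives the upper bound. For the lower bound, take $n=3N+2$ and the data of Lemma 5, choosing the vectors $e_j$ while the method runs. We may assume that it makes exactly $N$ queries.

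Suppose that the spatial parts of $p$ and $X$ are orthogonal to $w_j$. Then $[p,q_j^\pm]$ and $[X,q_j^\pm]$ depend neither on the sign nor on $w_j$. Since $q_j^++q_j^-=2\cosh(R)\,o$, formula (15) shows that the contribution of this pair to the answer does not depend on $w_j$.

When query $k$ arrives, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the spatial parts of all points and vectors in the first $k$ queries. All later $e_j$ will also be orthogonal to these. The contribution of the pairs with $j\ge k$ is thus known in advance, and the answer is determined by $e_1,\dots,e_k$.

Finally, choose $e_{N+1}$ orthogonal to $e_1,\dots,e_N$ and to the spatial parts of all queries and of the output. These are at most $3N+1$ linear conditions. All the answers are correct for the resulting data. The output lies in the totally geodesic hyperplane orthogonal to $e_{N+1}$, whose distance from $p^*$ is $\operatorname{arcsinh}(\xi\cdot e_{N+1})$. Lemma 5 gives the lower bound. The last claim follows because $-\ln E_N$ and $-\ln E_N^+$ are both asymptotic to $N\ln N$. ∎

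The same cancellation shows that, on these data, the $N$th iterate of Algorithm 1 started at $o$ has its spatial part in the span of $e_1,\dots,e_N$. No restart schedule can therefore replace the constant 4 in Theorem 5 by one smaller than $1/2$.

## 6. CONCLUSIONS

The speed of conjugate gradient methods for the Karcher mean on the hyperboloid is controlled by the trace in (3). For the damped method, a fixed restart period $s<n$ gives a worst-case linear factor close to $\theta_R/(2s)$ when $s$ is large. Growing periods give super-linear convergence uniformly in the dimension. Keeping the explored subspace attains the optimal deterministic error $((\theta_R+o(1))/(2N))^N$.

These results are asymptotic for fixed $R$ and assume exact arithmetic. Algorithm 2 stores up to $N$ basis vectors and uses very small finite differences, so its purpose is to identify the optimal constant. We have not determined the best constant for Algorithm 1, nor treated randomized methods.
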